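# METRICS DEFINED BY SYMMETRIC DIVERGENCES: CROSS-CURVATURE AND SELF-CONCORDANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Chen and Rao proved that the square root of an averaged Bregman divergence on an interval is a metric exactly when $\log F''$ is convex. We identify this as a curvature condition and prove a Toponogov-type theorem in every dimension. If a smooth symmetric divergence has an invertible mixed Hessian and a $c$-convex domain, and its cross-curvature is at least a constant times the square of the mixed Hessian, then an explicit function of it is a metric. For averaged Bregman divergences on an interval the condition is also necessary. For the summed Bregman divergence we obtain a necessary and sufficient condition in every dimension: if $F$ is $C^3$ with positive definite Hessian on an open convex set, then $\arccos\exp(-\frac14(B_F(x,y)+B_F(y,x)))$ is a metric if and only if $F$ is self-concordant. We also show that the averaged divergence of a smooth $F$ with positive definite Hessian is locally a function of the Riemannian distance exactly when its variance function is simple quadratic.

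**Key words.** Metrics, Bregman divergence, cross-curvature, self-concordance, exponential families

**AMS subject classifications.** 26D10, 53B12, 90C25, 94A15

A statistical model comes with its own way of comparing two members. For an exponential family this is a Bregman divergence $B_F$ [3]. It has two standard symmetrizations,

$$m_F(x,y)=\tfrac12(F(x)+F(y))-F\big(\tfrac{x+y}2\big),\qquad s_F(x,y)=B_F(x,y)+B_F(y,x).$$

Neither is a metric. If some increasing function of one of them is a metric, then nearest neighbors are unchanged, and tools such as metric trees become available.

Chen, Chen and Rao [6] showed that on an interval $\sqrt{m_F}$ is a metric if and only if $(\log F'')''\ge0$. They treated a min-max symmetrization in [7]. In higher dimensions the known results depend on special structure. Acharyya, Banerjee and Boley [2] relate Hilbert space embeddings of $\sqrt{m_F}$ to infinite divisibility. Sra [22] proved the triangle inequality for $F=-\log\det$, and integral representations extend it to other trace functions [23, 24, 26]. For $s_F$ the square root fails: on an interval it satisfies the reversed triangle inequality [1]. In [2] a metric is obtained from $s_F$ by adding quadratic terms, which changes the nearest neighbors.

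We ask why a local condition can force the triangle inequality, and whether this happens in higher dimensions. Our contributions are the following.

1. For a smooth symmetric divergence with invertible mixed Hessian on a $c$-convex domain, a lower bound on the cross-curvature of Ma, Trudinger and Wang [16] gives a metric, together with a comparison to Euclidean, hyperbolic or spherical space (Theorem 2.2).
2. For $m_F$ this bound is a convexity property of the variance function. The $c$-convexity assumption can be dropped if $F$ tends to infinity at the boundary. On an interval the bound is necessary and sufficient, and the flat case is the theorem of [6] (Theorem 3.3).
3. The divergence $m_F$ is locally a function of the Riemannian distance exactly when the variance function is simple quadratic (Theorem 3.4). This extends to all dimensions the class with triangle equality found in [6].
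4. In every dimension, and for $C^3$ functions with positive definite Hessian, $\arccos e^{-s_F/4}$ is a metric if and only if $F$ is self-concordant (Theorem 4.1). Thus the basic inequality of interior-point theory [18] is equivalent to a triangle inequality. In particular we get a metric, with a sharp constant, from the symmetrized Kullback-Leibler divergence of multivariate Gaussians.

In dimension two or more the condition in items 1 and 2 is only sufficient. We do not solve the problem, posed in [23], of characterizing all $F$ for which $\sqrt{m_F}$ is a metric.

The convexity argument of Lemma 2.1 is due to Kim and McCann [12] in the flat case. Relations between cross-curvature and nonnegative curvature of a *given* metric are known [14, 15]. Here the triangle inequality is a conclusion. Cross-curvature was brought into information geometry in [11, 25], and logarithmic costs appear as its constant-curvature models in [25]. Hildebrand [10] has interpreted self-concordance as a bound on extrinsic curvature in an indefinite geometry, and Section 4 uses a similar viewpoint.

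## 1. Preliminaries and notations

Throughout, $X$ is a connected manifold of dimension $n$, and smooth means $C^\infty$.

**Definition 1.1.** *A symmetric divergence is a smooth symmetric function $D:X\times X\to[0,\infty)$ which vanishes exactly on the diagonal and whose mixed Hessian $D_{xy}$ is everywhere invertible.*

The form $g_z=D_{xx}(z,z)=-D_{xy}(z,z)$ is a Riemannian metric. We write $\rho$ for its distance, and $(\cdot,\cdot)_z$ and $\|\cdot\|_z$ for the dual inner product and norm on covectors. Put

$$p_z(x)=-\nabla_zD(z,x),\qquad G_z(x,y)=D(x,z)+D(z,y)-D(x,y).\tag{1.1}$$

The map $p_z$ is a local diffeomorphism. It vanishes at $z$, where its differential is $g_z$.

**1.1. Three model geometries.** For real $k$ define

$$d_k=\begin{cases}k^{-1/2}\operatorname{arccosh}(e^{kD}),&k>0,\\ \sqrt{2D},&k=0,\\ |k|^{-1/2}\arccos(e^{kD}),&k<0.\end{cases}\tag{1.2}$$

Let $\Psi_k(t)=(1-e^{-kt})/k$, with $\Psi_0(t)=t$. This is an increasing function. Let $\tau_z(x)=\sqrt{\Psi_k(2D(z,x))}$. Each $d_k$ is symmetric and vanishes only on the diagonal, so only the triangle inequality is in question.

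**Lemma 1.2.** *The following hold as soon as $D$ is $C^2$.*

1. *The inequality $d_k(x,y)\le d_k(x,z)+d_k(z,y)$ is equivalent to $\Psi_k(G_z(x,y))\ge-\tau_z(x)\tau_z(y)$.*
2. *If $d_k$ is a metric, then $\|p_z(x)\|_z\le\tau_z(x)$ for all $x,z$.*

*Proof.* (1): For $k=0$, square both sides. For $k>0$ we have $\sqrt k\,\tau_z(x)=\tanh(\sqrt k\,d_k(z,x))$. By the addition formula for $\cosh$, the triangle inequality reads $e^{-kG_z(x,y)}\le1+k\tau_z(x)\tau_z(y)$. For $k<0$, the addition formula for $\cos$, which decreases on $[0,\pi]$, gives the same inequality reversed. In both cases divide by $k$.

(2): Take $y=z+\epsilon w$ in coordinates, with $\epsilon\downarrow0$. Then $G_z(x,y)=\epsilon\,p_z(x)\cdot w+o(\epsilon)$ and $\tau_z(y)=\epsilon\sqrt{g_z(w,w)}+o(\epsilon)$. Apply (1) for every $w$. □

For a Hilbert space $E$ let $\mathbb M_k(E)=\{\xi\in E:k|\xi|^2<1\}$. If $k=0$, give it the distance $d^*(\xi,\zeta)=|\xi-\zeta|$. Otherwise define $d^*$ by

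$$\operatorname{cs}d^*(\xi,\zeta)=\frac{1-k\,\xi\cdot\zeta}{\sqrt{(1-k|\xi|^2)(1-k|\zeta|^2)}},\tag{1.3}$$

where $\operatorname{cs}r$ is $\cosh\sqrt k\,r$ for $k>0$ and $\cos\sqrt{|k|}\,r$ for $k<0$. These are the Klein ball and the open hemisphere. In each case the curvature is $-k$.

**Definition 1.3.** *We say that $D$ satisfies the $k$-hinge inequality if*

$$\Psi_k(G_z(x,y))\ge(p_z(x),p_z(y))_z\quad\text{for all }x,y,z.\tag{1.4}$$

**Lemma 1.4.** *If (1.4) holds, then $d_k$ is a metric. Moreover, for each $z$ there are a Hilbert space $E$ and a map $\iota:X\to\mathbb M_k(E)$ such that*

$$\iota(z)=0,\qquad d^*(0,\iota(x))=d_k(z,x),\qquad d^*(\iota(x),\iota(y))\ge d_k(x,y).\tag{1.5}$$

*Proof.* Taking $y=x$ in (1.4) gives $\|p_z(x)\|_z\le\tau_z(x)$. The Cauchy-Schwarz inequality and Lemma 1.2(1) now give the triangle inequality.

Let $E=T_z^*X\oplus\ell^2(X)$, let $(e_x)$ be the standard basis of $\ell^2(X)$, and put

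$$\iota(x)=p_z(x)+\big(\tau_z(x)^2-\|p_z(x)\|_z^2\big)^{1/2}e_x.$$

Then $|\iota(x)|=\tau_z(x)$, and $\iota(x)\cdot\iota(y)=(p_z(x),p_z(y))_z$ for $x\ne y$. For $k=0$, (1.5) is now a restatement of (1.4). For $k\neq0$ we have $1-k|\iota(x)|^2=e^{-2kD(z,x)}$, which gives the middle equality. For $x\ne y$ it also gives

$$\operatorname{cs}d^*(\iota(x),\iota(y))=e^{kD(x,z)+kD(z,y)}\big(1-k(p_z(x),p_z(y))_z\big).$$

By (1.4) this is at least $e^{kD(x,y)}$ if $k>0$, and at most $e^{kD(x,y)}$ if $k<0$. □

Property (1.5) is the form that Toponogov's theorem takes at the point $z$.

**1.2. Cross-curvature.** A *$z$-segment* is a smooth curve $x_t$ such that $p_z(x_t)$ is affine in $t$. The domain $X$ is *$c$-convex* if, for every $z$, any two points are joined by a $z$-segment. This is the usual assumption on the domain in optimal transport.

Let $x_t$ be any curve through $x$ with velocity $u$, and let $y_s$ be the $x$-segment through $y$ with velocity $v$. The *cross-curvature* is $S(u,v)=-\partial_s^2\partial_t^2D(x_t,y_s)$ at $s=t=0$. With bars marking derivatives in $y$,

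$$S(u,v)=\big(-D_{ij\bar l\bar m}+D_{ij\bar r}D^{\bar rq}D_{q\bar l\bar m}\big)u^iu^jv^lv^m,\tag{1.6}$$

where $(D^{\bar rq})$ is the inverse of the mixed Hessian.

**Definition 1.5.** *We say that $D$ satisfies $\mathrm{CC}(k)$ if $S(u,v)\ge2k\,D_{xy}(u,v)^2$ for all $x,y,u,v$.*

**1.3. Bregman divergences and exponential families.** From now on $\Omega\subset\mathbb R^n$ is open and convex, and $F:\Omega\to\mathbb R$ has positive definite Hessian $H$. We assume that $F$ is smooth, except in Section 4. Recall that $B_F(x,y)=F(x)-F(y)-\nabla F(y)\cdot(x-y)$.

At a given point we write $\langle u,v\rangle=H[u,v]$ and $|v|^2=\langle v,v\rangle$. We define a commutative product $uv$, and a form $Q$, by

$$\langle uv,w\rangle=F'''[u,v,w],\qquad Q(u,v)=F''''[u,u,v,v]-\langle u^2,v^2\rangle.\tag{1.7}$$

The *variance function* $V$ is defined on $\nabla F(\Omega)$ by $V(\nabla F(\theta))=H(\theta)$. If $\nabla F(\theta_t)$ is affine in $t$ and $u=\dot\theta_t$, then $\ddot\theta_t=-u^2$. Hence $\eta\mapsto V(\eta)[v,v]$ has gradient $v^2$, and its second derivative in the direction $Hu$ is $Q(u,v)$.

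If $F$ is the cumulant function of an exponential family, then $V$ is the usual variance function and $m_F$ is the Bhattacharyya distance. Also $s_F$ is the Jeffreys divergence $J(P,P')=KL(P,P')+KL(P',P)$. The conjugate of $F$ gives the same $J$ in mean parameters.

## 2. The comparison theorem

**2.1. Sufficient condition.**

**Lemma 2.1.** *Let $X$ be $c$-convex and let $D$ satisfy $\mathrm{CC}(k)$. If $x_t$ is a $z$-segment and $y\in X$, then $f(t)=D(x_t,z)-D(x_t,y)$ satisfies $f''\ge k(f')^2$.*

*Proof.* Fix $t_0$, and let $y_s$, $0\le s\le1$, be an $x_{t_0}$-segment from $z$ to $y$. Put $\phi(t,s)=D(x_t,z)-D(x_t,y_s)$.

The function $\partial_t\phi(t_0,s)$ is affine in $s$ and vanishes at $s=0$, so it equals $sf'(t_0)$. Differentiating in $s$ gives $-D_{xy}(\dot x_{t_0},\dot y_s)=f'(t_0)$ for all $s$.

Now let $h(s)=\partial_t^2\phi(t_0,s)$. Clearly $h(0)=0$. Also $h'(0)=0$, because $\partial_s\phi(t,0)=p_z(x_t)\cdot\dot y_0$ is affine in $t$. Finally $h''(s)=S(\dot x_{t_0},\dot y_s)\ge2kf'(t_0)^2$. Thus

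$$f''(t_0)=h(1)=\int_0^1(1-s)h''(s)\,ds\ge kf'(t_0)^2.\qquad□$$

**Theorem 2.2.** *Let $D$ be a symmetric divergence on a $c$-convex domain, and suppose that $D$ satisfies $\mathrm{CC}(k)$. Then the $k$-hinge inequality holds. Hence $d_k$ is a metric with the comparison property (1.5).*

*Proof.* Let $x_t$, $0\le t\le 1$, be a $z$-segment from $z$ to $x$, and let $f$ be as in Lemma 2.1. Then $G_z(x_t,y)=f(t)-f(0)$. Since $g_z\dot x_0=p_z(x)$, we have $f'(0)=(p_z(x),p_z(y))_z$.

The function $\Psi_k(f(t)-f(0))$ has second derivative $e^{-k(f-f(0))}(f''-k(f')^2)\ge0$. So it lies above its tangent at $t=0$. At $t=1$ this is (1.4). Now apply Lemma 1.4. □

**Corollary 2.3.** *Under these assumptions with $k=0$, every Lipschitz map from a subset of $(X,\sq{D})$ into a Hilbert space extends to $X$ with the same constant.*

*Proof.* We argue as in [13], using $d_0=\sqrt{2D}$. Let $\phi$ be the map, and let $z$ be outside its domain. By (1.5), $\phi\circ\iota^{-1}$ is well defined and its Lipschitz constant is no larger than that of $\phi$. Kirszbraun's theorem extends it to the origin, and we use that value for $\phi(z)$. Zorn's lemma finishes the proof. □

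**2.2. Dimension one.** An interval is always $c$-convex, because $p_z$ is monotone. With $K=-D_{xy}>0$, condition $\mathrm{CC}(k)$ becomes

$$\partial_x\partial_y\log K\ge2kK.\tag{2.1}$$

**Remark 2.1.** Let $D(x,y)=yf(x/y)$ be symmetric on $(0,\infty)$, with $f''>0$ and $f(1)=f'(1)=0$. Then $K=xy^{-2}f''(x/y)$. So $\sqrt D$ is a metric whenever $\log f''(e^t)$ is concave in $t$. Minkowski's inequality carries this over to densities, as in [6, Theorem 2.10]. The functions $f''(u)=u^{\beta-2}(1+u^\beta)^{1/\beta-2}$ with $\beta\ge\frac12$ recover metrics of Österreicher and Vajda [19]. The case $\beta=1$ is the Jensen-Shannon metric [9].

**2.3. Is smoothness needed?** For the triangle inequality with $k=0$ it is not. The hypothesis below holds for finite costs with nonnegative cross-curvature in the synthetic sense of Léger, Todeschi and Vialard [15].

**Proposition 2.4.** *Let $X$ be any set, and let $D:X\times X\to[0,\infty)$ be symmetric and zero on the diagonal. Suppose that for all $z,x_0,x_1$ and $t\in[0,1]$ there is a point $x_t$ such that*

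$$G_z(x_t,y)\le(1-t)G_z(x_0,y)+tG_z(x_1,y)\quad\text{for all }y.$$

*Then $\sqrt D$ satisfies the triangle inequality.*

*Proof.* Write $G_{ij}=G_z(x_i,x_j)$. Using the hypothesis in each variable gives

$$0\le2D(z,x_t)=G_z(x_t,x_t)\le(1-t)^2G_{00}+2t(1-t)G_{01}+t^2G_{11}.$$

As $t$ is arbitrary, $G_{01}\ge-\sqrt{G_{00}G_{11}}$. This is the squared triangle inequality. □

## 3. The averaged Bregman divergence

In this section $D=m_F$. Then $D_{xy}=-H/4$ and, by (1.6), $S=Q/16$, both evaluated at $(x+y)/2$. So $\mathrm{CC}(k)$ says that

$$Q(u,v)\ge2k\langle u,v\rangle^2\quad\text{at every point, for all }u,v.\tag{3.1}$$

By Section 1.3, this is local convexity of all the functions

$$\chi_v(\eta)=V(\eta)[v,v]-k(\eta\cdot v)^2.\tag{3.2}$$

For $x=z+2u$ and $y=z+2v$, direct substitution gives

$$\begin{aligned}G_z(x,y)&=F(z+u+v)-F(z+u)-F(z+v)+F(z),\\ (p_z(x),p_z(y))_z&=(\nabla F(z+u)-\nabla F(z))\cdot H(z)^{-1}(\nabla F(z+v)-\nabla F(z)).\end{aligned}\tag{3.3}$$

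**3.1. Necessary condition.**

**Lemma 3.1.** *For $x=z+2\epsilon u$ and $y=z+2\epsilon v$,*

$$\Psi_k(G_z(x,y))-(p_z(x),p_z(y))_z=\tfrac14\epsilon^4\big(Q(u,v)-2k\langle u,v\rangle^2\big)+O(\epsilon^5).\tag{3.4}$$

*Hence the $k$-hinge inequality implies (3.1). If $d_k$ is a metric, then (3.1) holds for $u=v$.*

*Proof.* Expand the two expressions in (3.3). Both contain

$$\epsilon^2\langle u,v\rangle+\tfrac12\epsilon^3\big(F'''[u,u,v]+F'''[u,v,v]\big)+\tfrac16\epsilon^4\big(F''''[u,u,u,v]+F''''[u,v,v,v]\big).$$

The remaining term of order four is $\frac14\epsilon^4F''''[u,u,v,v]$ in the first, and $\frac14\epsilon^4\langle u^2,v^2\rangle$ in the second. Since $\Psi_k(G)=G-\frac k2G^2+O(G^3)$, we get (3.4). The last assertion follows from Lemma 1.2(2). □

**3.2. Sufficient condition.** For $m_F$ there is a version of Lemma 2.1 which does not need $c$-convexity.

**Lemma 3.2.** *Suppose that $\nabla F(\theta_t)$ is affine in $t$, and that $\theta_t$ and $\theta_t+w$ lie in $\Omega$. Put $f(t)=F(\theta_t+w)-F(\theta_t)$, $u=\dot\theta_t$, $\eta=\nabla F(\theta_t)$ and $\eta^*=\nabla F(\theta_t+w)$. Then*

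$$f''-k(f')^2=\chi_u(\eta^*)-\chi_u(\eta)-\nabla\chi_u(\eta)\cdot(\eta^*-\eta).$$

*Proof.* We have $f'=(\eta^*-\eta)\cdot u$. Since $\ddot\theta_t=-u^2$,

$$f''=V(\eta^*)[u,u]-V(\eta)[u,u]-(\eta^*-\eta)\cdot u^2.$$

Here $u^2$ is the gradient of $V[u,u]$ at $\eta$. The quadratic term of (3.2) contributes $-k(f')^2$. □

**Theorem 3.3.** *Suppose that $n=1$, or that $F$ tends to $+\infty$ at every boundary point of $\Omega$ (which includes $\Omega=\mathbb R^n$).*

1. *The $k$-hinge inequality holds for $m_F$ if and only if every $\chi_v$ is convex. In that case $d_k$ is a metric with property (1.5).*
2. *If $n=1$, then $d_k$ is a metric if and only if $(\log F'')''\ge2kF''$.*

*Proof.* The set $\nabla F(\Omega)$ is convex. This is clear if $n=1$. In the other case $F$ is of Legendre type, and we use [20, Theorem 26.5]. So convexity of all the $\chi_v$ is equivalent to (3.1), and it is necessary for the hinge inequality by Lemma 3.1.

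Conversely, assume that every $\chi_v$ is convex, and fix $x,y,z$. Put $w=(y-z)/2$. Let $\theta_t$, $0\le t\le1$, run from $z$ to $(z+x)/2$ with $\nabla F(\theta_t)$ affine.

We claim that $\theta_t+w\in\Omega$ for all $t$. This holds for $t=0,1$, and hence for all $t$ if $n=1$. In the other case, let $A$ be the set of $r\in[0,1]$ such that $\theta_t+rw\in\Omega$ for all $t$. It contains $0$ and is open in $[0,1]$. For $r\in A$ put $f_r(t)=F(\theta_t+rw)-F(\theta_t)$. By Lemma 3.2, $\Psi_k(f_r)$ is convex, so

$$f_r(t)\le\max\{f_r(0),f_r(1)\}.$$

The right side is bounded uniformly for $r\in[0,1]$. Hence $F(\theta_t+rw)$ is bounded above for $r\in A$, and these points cannot approach $\partial\Omega$. So $A$ is closed, and $1\in A$.

Now $\Psi_k(f_1(t)-f_1(0))$ is convex and lies above its tangent at $t=0$. By (3.3), $f_1(1)-f_1(0)=G_z(x,y)$ and $f_1'(0)=(p_z(x),p_z(y))_z$. This gives (1.4), and Lemma 1.4 completes (1).

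If $n=1$, then (3.1) is the same as its case $u=v$, and it reads $(\log F'')''\ge2kF''$. So (2) follows from (1) and Lemma 3.1. □

**Remark 3.1.** For $F(x)=\sqrt{1+x^2}$, no power of $m_F$ is a metric [6, Remark 2.1]. Here $V(\eta)=(1-\eta^2)^{3/2}$ and $\min V''=-3$. Thus, for $c>0$, the function $\arccos e^{-cm_F}$ is a metric exactly when $c\ge3/2$.

**Remark 3.2.** For $F(x)=-\log(1-x\cdot x)$ on the unit ball,

$$V(\eta)=\big(1+\sqrt{1+\eta\cdot\eta}\,\big)I+\eta\otimes\eta.$$

So (3.1) holds strictly with $k=1$ for $u,v\neq0$. It persists under compactly supported perturbations which are small in $C^4$. The theorem therefore applies to functions which are neither separable nor analytic.

It does not apply to $F=-\log\det$ on $2\times2$ matrices. There $Q(u,v)=2\operatorname{tr}(uvuv)$ at the identity, with ordinary matrix products, and this is negative for orthogonal anticommuting $u,v$. Since $\sqrt{m_F}$ is a metric in that case [22], condition (3.1) is not necessary in general.

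**3.3. Triangle equality.** In [6] the functions with triangle equality along an interval are found to be the exponentials and the quadratics. In any dimension, and for any model geometry, the corresponding question is when $m_F$ is a function of $\rho$.

**Theorem 3.4.** *The following are equivalent.*

1. *Every point of $\Omega$ has a neighborhood on which $m_F(x,y)$ is a function of $\rho(x,y)$.*
2. *For some constant $k$, the map $\eta\mapsto V(\eta)-k\,\eta\otimes\eta$ is affine.*

*In that case $\rho=d_k$ near the diagonal, and $g$ is locally isometric to $\mathbb M_k(\mathbb R^n)$.*

*Proof.* Assume (2). Every $\chi_v$ is affine, so $f''=k(f')^2$ in Lemma 3.2. For $x,y$ near $z$, the curves used in the proof of Theorem 3.3 exist and stay near $z$. Hence (1.4) holds with equality. The map $\iota$ of Lemma 1.4 then reduces to the local diffeomorphism $p_z$, and it carries $d_k$ to $d^*$. It therefore carries $g$ to the Riemannian metric of the model. So $\rho=d_k$ on a smaller neighborhood.

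Assume (1), say $m_F=\varphi(\rho)$ locally. Restricting to a geodesic shows that $\varphi$ is smooth. Since $\rho$ has unit gradient, $\|p_z(x)\|_z=|\varphi'(\rho(z,x))|$ for $x\ne z$ close to $z$. For $x=z+2\epsilon v$ we have $\rho(z,x)=\epsilon|v|+o(\epsilon)$. So (3.4), with $k=0$ and $u=v$, gives

$$\frac{Q(v,v)}{4|v|^4}=\lim_{r\to0}\frac{2\varphi(r)-\varphi'(r)^2}{r^4}.\tag{3.5}$$

The left side is thus independent of $v$ and locally constant in $z$. Hence $Q(v,v)=2k|v|^4$ on $\Omega$ for one constant $k$.

This does not determine $Q(u,v)$ by polarization. However, Lemma A.1 in the appendix shows that its integrability conditions force $Q(u,v)=2k\langle u,v\rangle^2$. So every $\chi_v$ has zero Hessian on the connected set $\nabla F(\Omega)$, which is (2). □

Exponential families satisfying (2) are called *simple quadratic*. They were classified by Morris [17] for $n=1$ and by Casalis [5] in general. They are thus exactly the natural exponential families whose Bhattacharyya distance is locally a function of the Fisher-Rao distance. In Hessian geometry, (2) is constancy of the Hessian sectional curvature [21].

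**Corollary 3.5.** *If $\sqrt{m_F}$ is a length metric, then up to an affine change of variables and an added affine function,*

$$F(x)=\sum_{i\le r}e^{x_i}+\sum_{i>r}x_i^2\quad\text{for some }0\le r\le n.$$

*Proof.* The ratio $\sqrt{2m_F}/\rho$ tends to $1$ locally uniformly at the diagonal. So the two metrics assign the same lengths to curves, and hence they are equal. By (3.5), $k=0$, and $V$ is affine.

Translate so that $0\in\Omega$, arrange that $\nabla F(0)=0$, and use the basis given by Lemma A.1 at $0$. Then $V(\eta)=\operatorname{diag}(1+\lambda_i\eta_i)$. So $\partial_i\partial_jF=0$ for $i\ne j$, and $\partial_i^2F=1+\lambda_i\partial_iF$. Solving these equations gives the result. □

## 4. The summed Bregman divergence

In this section $F$ need only be $C^3$, and

$$D(x,y)=s_F(x,y)=(\nabla F(x)-\nabla F(y))\cdot(x-y).$$

We call $F$ *self-concordant* [18] if

$$|F'''[v,v,v]|\le2|v|^3\quad\text{at every point, for all }v.\tag{4.1}$$

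No condition at the boundary is imposed.

For smooth $F$ on an interval, $K=F''(x)+F''(y)$. So (2.1) with $k=-\frac14$ reads $F'''(x)F'''(y)\le\frac12(F''(x)+F''(y))^3$. This follows from (4.1) by the inequality of the arithmetic and geometric means. For $n\ge2$, a self-concordant function need not satisfy $\mathrm{CC}(k)$ for any $k$. The triangle inequality nevertheless survives, with the same constant.

For $x,z\in\Omega$ define

$$P=H(z)^{-1}(\nabla F(x)-\nabla F(z)),\qquad a=P+(x-z),\qquad b=P-(x-z).$$

Thus $b$ is the error in linearizing the gradient at $z$. Let $a',b'$ be the same vectors with $y$ in place of $x$. With inner products taken at $z$, expansion gives

$$G_z(x,y)=\tfrac12\big(\langle a,a'\rangle-\langle b,b'\rangle\big),\qquad|a|^2=4s_F(x,z)+|b|^2.\tag{4.2}$$

**Theorem 4.1.** *Let $F$ be a $C^3$ function with positive definite Hessian on an open convex set $\Omega\subset\mathbb R^n$. The following are equivalent.*

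1. *$F$ is self-concordant.*
2. *$\arccos e^{-s_F/4}$ is a metric on $\Omega$.*
3. *For all $x,z\in\Omega$, with $s=s_F(x,z)$,*

$$|b|^2\le8\big(e^{s/2}-1-s/2\big).\tag{4.3}$$

**4.1. Necessary condition.**

*Proof that (2) implies (3), and (3) implies (1).* Take $k=-\frac14$, so that $d_k=2\arccos e^{-s_F/4}$. We have $g_z=2H(z)$ and $p_z(x)=H(z)a$. Hence $\|p_z(x)\|_z^2=|a|^2/2$, while $\tau_z(x)^2=4(e^{s/2}-1)$. Lemma 1.2(2) and (4.2) now give (4.3).

Next put $x=z+\epsilon v$. Then $b=\frac12\epsilon^2v^2+o(\epsilon^2)$ and $s=\epsilon^2|v|^2+o(\epsilon^2)$. The right side of (4.3) is $s^2+O(s^3)$. Letting $\epsilon\to0$ gives $|v^2|\le2|v|^2$. Since $F'''[v,v,v]=\langle v^2,v\rangle$, this implies (4.1). □

**4.2. Sufficient condition.**

**Lemma 4.2.** *If $F$ is self-concordant, then $|b|\le2(\cosh\sqrt s-1)$.*

*Proof.* A symmetric trilinear form on a Euclidean space attains its norm on the diagonal [18, Appendix 1]. So (4.1) gives $|F'''[u,v,w]|\le2|u||v||w|$.

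Let $h=x-z$ and $H_t=H(z+th)$, with norm $|\cdot|_t$. Put $\ell(t)=\int_0^t|h|_r\,dr$. Then $|\frac d{dt}H_t[w,w]|\le2\ell'(t)H_t[w,w]$, and hence

$$e^{-2\ell(t)}H_0\le H_t\le e^{2\ell(t)}H_0.$$

Choose a basis which is orthonormal for $H_0$ and in which $H_t$ is diagonal, with entries $\lambda_i$. Then

$$|(H_t-H_0)[h,w]|=\Big|\sum_i\big(\lambda_i^{1/2}-\lambda_i^{-1/2}\big)\lambda_i^{1/2}h_iw_i\Big|\le2\sinh\ell(t)\;|h|_t\,|w|_0.$$

Now $\langle b,w\rangle=\int_0^1(H_t-H_0)[h,w]\,dt$ and $|h|_t=\ell'(t)$. Therefore $|b|\le2(\cosh\ell(1)-1)$. Finally $\ell(1)^2\le\int_0^1|h|_t^2\,dt=s$. □

*Proof that (1) implies (3).* By Lemma 4.2 it is enough to compare the series

$$4(\cosh\sqrt s-1)^2=8\sum_{j\ge2}\frac{4^{j-1}-1}{(2j)!}s^j,\qquad8\big(e^{s/2}-1-s/2\big)=8\sum_{j\ge2}\frac{(2j-1)!!}{(2j)!}s^j.$$

The numerators agree for $j=2$. On passing from $j$ to $j+1$, the first is multiplied by at most $5$ and the second by $2j+1\ge5$. □

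*Proof that (3) implies (2).* Fix $x,y,z$. Let $\alpha=\arccos e^{-s_F(x,z)/4}$ and $\alpha'=\arccos e^{-s_F(y,z)/4}$. Put $T=\tan\alpha$ and $T'=\tan\alpha'$, so that $1+T^2=e^{s/2}$. By (4.3) and (4.2),

$$\tfrac18|b|^2\le T^2-\log(1+T^2)\le\tfrac12T^4,\qquad\tfrac18|a|^2=\tfrac s2+\tfrac18|b|^2\le T^2.$$

The same bounds hold with primes. So (4.2) gives

$$\tfrac14G_z(x,y)\ge-\tfrac18\big(|a||a'|+|b||b'|\big)\ge-TT'-\tfrac12(TT')^2.$$

If $TT'<1$, the right side is at least $\log(1-TT')$. Hence $e^{G_z(x,y)/4}\ge1-TT'$, and this is trivial if $TT'\ge1$. Therefore

$$e^{-s_F(x,y)/4}=\cos\alpha\cos\alpha'\,e^{G_z(x,y)/4}\ge\cos\alpha\cos\alpha'\,(1-TT')=\cos(\alpha+\alpha').$$

Since $\alpha+\alpha'<\pi$, this is the triangle inequality. The proof of Theorem 4.1 is complete. □

**4.3. Application to exponential families.** Apply Theorem 4.1 to $4cF$, where $c>0$. It shows that $\arccos e^{-cs_F}$ is a metric if and only if $|F'''[v,v,v]|\le4\sqrt c\,|v|^3$ everywhere.

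**Corollary 4.3.** *Let $J$ be the Jeffreys divergence, and let $c>0$.*

1. *On a minimal natural exponential family with an open convex parameter set, $\arccos e^{-cJ}$ is a metric if and only if, under every member of the family, every nonzero linear statistic has absolute skewness at most $4\sqrt c$.*
2. *If such a family is generated by a log-concave density on $\mathbb R^n$, then $\arccos e^{-J/4}$ is a metric.*
3. *On the nondegenerate Gaussian distributions of any fixed dimension, with arbitrary means and covariances, $\arccos e^{-cJ}$ is a metric if and only if $c\ge\frac12$.*

*Proof.* For a cumulant function, $F'''[v,v,v]/|v|^3$ is the skewness of the statistic given by $v$. This proves (1).

Exponential tilts and marginals preserve log-concavity. A real log-concave variable has absolute skewness at most $2$ [4]. This proves (2).

For (3), use the mean $\mu$ and the second moment matrix $M$ as parameters. Then $J=s_F$ for the negative entropy, which up to a constant is

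$$F=-\tfrac12\log\det\begin{pmatrix}1&\mu^T\\ \mu&M\end{pmatrix}.$$

The function $-\log\det$ is self-concordant [18], and so are its affine restrictions. Hence $4cF$ is self-concordant for $c\ge\frac12$. Varying a single variance $t$ gives the function $-2c\log t$, which is not self-concordant for $c<\frac12$. □

## Appendix A. Proof of the rigidity lemma

**Lemma A.1.** *Let $F$ be smooth, and suppose that $Q(v,v)=2k|v|^4$ at every point, for all $v$. Then $Q(u,v)=2k\langle u,v\rangle^2$. If $k=0$, then at each point there is an orthonormal basis with $e_ie_j=0$ for $i\neq j$ and $e_i^2=\lambda_ie_i$.*

*Proof.* Define

$$\begin{aligned}\Sigma(a,b,c,d)&=\langle ab,cd\rangle+\langle ac,bd\rangle+\langle ad,bc\rangle,\\ \Sigma_0(a,b,c,d)&=\langle a,b\rangle\langle c,d\rangle+\langle a,c\rangle\langle b,d\rangle+\langle a,d\rangle\langle b,c\rangle,\\ R(a,b,c,d)&=\langle ab,cd\rangle-\langle ac,bd\rangle-k\big(\langle a,b\rangle\langle c,d\rangle-\langle a,c\rangle\langle b,d\rangle\big).\end{aligned}$$

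Polarizing the hypothesis gives

$$F''''=\tfrac13\Sigma+\tfrac{2k}3\Sigma_0.\tag{A.1}$$

It follows that $Q(u,v)-2k\langle u,v\rangle^2=\frac23R(u,v,u,v)$. So it suffices to prove $R=0$.

The tensor $R$ is antisymmetric in $b,c$, and $R(a,b,c,d)=R(b,a,d,c)=R(c,d,a,b)$. Call $e$ *null* if $R(e,\cdot,\cdot,\cdot)=0$. By these symmetries, $R$ vanishes whenever one of its arguments is null.

*Step 1: fifth derivatives.* Put

$$\alpha=\langle vv^2,vw\rangle,\quad\beta=\langle v^2,v^2w\rangle,\quad\gamma=|v|^2\langle v^2,w\rangle,\quad\delta=\langle v,v^2\rangle\langle v,w\rangle.$$

Differentiate $F''''[v,v,v,v]=|v^2|^2+2k|v|^4$ with respect to the base point, in the direction $w$. Using (A.1), we get

$$F^{(5)}[v,v,v,v,w]=2F''''[v,v,w,v^2]-\beta+4k\gamma=\tfrac13(4\alpha-\beta+16k\gamma+8k\delta).$$

For $w=v$ this is $\langle v^2v^2,v\rangle+8k|v|^2\langle v^2,v\rangle$. Differentiating that polynomial in $v$, in the direction $w$, gives

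$$5F^{(5)}[v,v,v,v,w]=4\alpha+\beta+24k\gamma+16k\delta.$$

Comparing the two formulas yields $\alpha-\beta-k(\delta-\gamma)=0$. That is,

$$R(v,v^2,v,w)=0\quad\text{at every point.}\tag{A.2}$$

*Step 2: one more derivative.* In this step $\nabla$ is the Levi-Civita connection of $H$. On constant vector fields it is $\nabla_ab=\frac12ab$. Hence the covariant derivative of $F'''$ is the symmetric tensor

$$U=F''''-\tfrac12\Sigma=-\tfrac16\Sigma+\tfrac{2k}3\Sigma_0.$$

Since the metric is parallel,

$$(\nabla_uR)(a,b,c,d)=U(u,a,b,cd)+U(u,c,d,ab)-U(u,a,c,bd)-U(u,b,d,ac).\tag{A.3}$$

Differentiating (A.2) gives

$$(\nabla_uR)(v,v^2,v,w)+R(v,\xi,v,w)=0,\quad\text{where }\langle\xi,\cdot\rangle=U(u,v,v,\cdot).\tag{A.4}$$

*Step 3: a basis of null vectors.* We now work at one point and maximize the cubic form repeatedly, a device used by Ejiri [8]. Suppose that we have orthonormal null vectors $e_1,\dots,e_j$, with $0\le j<n$, such that $e_ia=\mu_ia$ for all $a$ in their orthogonal complement $W$. Put $\nu=\sum\mu_ie_i$ and $\sigma=|\nu|^2$. Then $\nu$ is null, and $\nu a=\sigma a$ on $W$. For $a,b\in W$, the component of $ab$ orthogonal to $W$ is $\langle a,b\rangle\nu$.

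Let $e$ maximize $\langle e^2,e\rangle$ on the unit sphere of $W$, with maximum $\lambda\ge0$. Then $e^2=\lambda e+\nu$. Multiplication by $e$ is symmetric and preserves $W'=W\cap e^\perp$. Let $u\in W'$ be a unit eigenvector, with $eu=\mu u$. The second-order condition at the maximum gives $\mu\le\lambda/2$. Put

$$\Delta=R(e,u,e,u)=\mu^2-\lambda\mu+k-\sigma.$$

We claim that $\Delta=0$. First take $v=e+\epsilon u$ and $w=u$ in (A.2). The coefficient of $\epsilon$ gives

$$(2\mu-\lambda)\Delta=0.\tag{A.5}$$

Next take $v=e$ and $w=u$ in (A.4). Then

$$\xi=\tfrac16(4k-\sigma-\lambda\mu-2\mu^2)\,u.$$

By antisymmetry in the middle arguments and by (A.3),

$$(\nabla_uR)(e,e^2,e,u)=(\nabla_uR)(e,\nu,e,u)=(\mu-\lambda)U(u,u,e,\nu)-U(u,u,\nu,\nu).$$

Here $U(u,u,e,\nu)=-\frac12\sigma\mu$. Also $R(u,u,\nu,\nu)=0$ gives $\langle u^2,\nu^2\rangle=\sigma^2+k\sigma$, so $U(u,u,\nu,\nu)=\frac12\sigma(k-\sigma)$. The last display therefore equals $-\frac12\sigma\Delta$, and (A.4) becomes

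$$(4k-4\sigma-\lambda\mu-2\mu^2)\Delta=0.\tag{A.6}$$

If $\Delta\ne0$, then $\lambda=2\mu$ by (A.5). But then (A.6) reads $4\Delta^2=0$, a contradiction. This proves the claim.

The equation $\mu^2-\lambda\mu+k-\sigma=0$ has at most one root with $\mu\le\lambda/2$. So $e$ acts on $W'$ as a single scalar $\mu$. For $b,c\in W'$ and any $d$ we now have

$$R(e,b,c,d)=\mu\langle b,cd\rangle-\mu\langle c,bd\rangle=0,\qquad R(e,e,c,d)=-\Delta\langle c,d\rangle=0.$$

Together with antisymmetry and the nullity of $e_1,\dots,e_j$, this shows that $e$ is null. If $W'=\{0\}$, those two facts alone suffice. So we may take $e_{j+1}=e$ and continue. We end with a basis of null vectors, and hence $R=0$.

If $k=0$ and $\sigma=0$, the root with $\mu\le\lambda/2$ is $\mu=0$. So $\nu=0$ at every stage, which gives the last assertion. □
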